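# FITTING JUMP REGRESSION SURFACES THROUGH NONOSCILLATING SINGULAR POINTS IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

We propose a least squares procedure for piecewise smooth regression surfaces whose jump curves may cross, form cusps of any order, or carry jumps that fade to zero. The design is random, with density bounded above and below, and the errors are subexponential. Where curves are tangent, we require that the signal between them does not oscillate on the way to the singular point. For planar surfaces of smoothness $\alpha\ge2$ with finitely many singular points, the risk is $O((\log N/N)^{\alpha/(\alpha+1)})$, which is minimax up to the logarithm. The computation is $N$ times a power of $\log N$, whatever the smoothness and the order of contact. Every piecewise analytic planar surface meets the requirement, and one procedure fits each of them with risk $N^{-1+o(1)}$ in time $N^{1+o(1)}$. The same holds in every dimension for sums of analytic jumps across analytic graphs, however the graphs touch. For statistical query procedures, the nonoscillation requirement cannot be relaxed by any power.

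*Key words and phrases.* Computational complexity, cusps, jump location curves, minimax rate, piecewise analytic functions, singular points.

## 1. Introduction

This paper gives a fast and nearly optimal way to fit a discontinuous regression surface up to and including the singular points of its jump location curves (JLCs). Such points are ordinary features of data. A geological layer thins out until its two faces meet. Two round objects in an image touch. A fault dies away.

Qiu (1998) sought a method that is cheap to compute and assumes little about the JLCs. He replaced a JLC locally by a principal component line and smoothed on one side of it. His theory removes the border of the design space and neighborhoods of three kinds of singular points: junctions, acute angles and zeros of the jump. He left the treatment of these places, and approximations of higher order, for later work.

The statistical limit is now understood. When the pieces and the curves have smoothness $\alpha$, the minimax squared error from $N$ random design points is of order $N^{-\alpha/(\alpha+1)}$ [Korostelev and Tsybakov (1993)]. Wedgelets and curvelets reach this rate, up to logarithms, for $\alpha\le2$ [Donoho (1999); Candès and Donoho (2004)]. The bandlet estimator of Dossal, Le Pennec and Mallat (2011) covers all $\alpha$ in white noise. It excludes tangent curves, and its running time is a polynomial whose degree grows with the order of approximation. Imaizumi and Fukumizu (2022) allow arbitrary intersections in any dimension, but their estimator is a global least squares minimizer over neural networks, and its computation is not analyzed. Corners or junctions are also treated by Hall, Qiu and Rau (2008), Henneuse (2024) and Kim and Ohn (2026). We know of no published procedure that attains the rate for tangent curves with a running time exponent independent of $\alpha$.

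Tangency causes a specific difficulty. Near a cusp, two JLCs enclose a very thin curved band. Omitting the band can cost more than the minimax risk, yet a local fit detects it only if the fitted curves are already accurate in many derivatives. A search over all those derivatives is expensive. The natural remedy is to follow the band from its wide end. Each extrapolation, however, multiplies the error by a constant, and the number of steps is a power of $N$.

Our main finding is that this accumulation does not occur. A small local search contracts the error unless the error is comparable to one of finitely many quantities, which we call contact functions. If these do not rise again after falling, each can obstruct the contraction only once. The total loss is then a constant factor, for any number of steps and any order of contact. For analytic graphs in higher dimensions, resolution of singularities supplies paths along which all contact functions behave in this way together.

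The ingredients of the algorithm have precedents. Tracking of fault lines was studied by Hall and Rau (2000). Continuation of strips and polynomial pieces appears in Arias-Castro, Donoho and Huo (2006) and Arias-Castro, Efros and Levi (2010). Taking a neighbor's solution and perturbing it at geometric scales is the idea of PatchMatch [Barnes, Shechtman, Finkelstein and Goldman (2009)]. Alternating sweeps are used by Zhao (2005), and the final pruning is that of dyadic CART [Donoho (1997)]. Our contribution is the analysis of thin bands and the resulting guarantees.

Section 2 describes the model. Section 3 constructs the local fits, and Section 4 assembles them. Risk bounds are in Section 5. Section 6 shows what oscillation can do, and Section 7 contains concluding remarks. Proofs are in the Appendix.

## 2. Jump surfaces and their singular points

Let $\Omega=[0,1]^d$, $d\ge2$. We observe independent, identically distributed pairs with

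$$Z_i=f(X_i)+\epsilon_i,\qquad i=1,\dots,N. \tag{2.1}$$

For a constant $B\ge4$, the density of $X_i$ on $\Omega$ lies in $[1/B,B]$, $E(\epsilon_i\mid X_i)=0$ and $E(e^{|\epsilon_i|/B}\mid X_i)\le2$. Neither the density nor the error distribution is known. We set $f=0$ outside $\Omega$, identify functions that agree almost everywhere, and write

$$\tau^2=(\log N)/N .$$

The $L^2$ norm on a set $W$ is $\|\cdot\|_W$, and $\|\cdot\|=\|\cdot\|_\Omega$. Fix integers $r,s$ and let $2\le\alpha\le r$. The $C^\alpha$ norm is the usual Hölder norm, with Lipschitz derivatives of order $\alpha-1$ when $\alpha$ is an integer.

Write a point as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$, after a translation and a permutation or reflection of the axes if needed. A *superposition* over a convex set $D\subset\mathbb R^{d-1}$ is a function

$$g_0(x,y)+\sum_{l=1}^m g_l(x,y)\,1\{y>\gamma_l(x)\},\qquad m\le s. \tag{2.2}$$

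Thus $g_l$ is the jump across the graph of $\gamma_l$. The superposition is *$t$-smooth* on $D$ if each $g_l(t\,\cdot)$ has $C^\alpha$ norm at most $B$ on $(D/t)\times\mathbb R$, and each $(\nabla\gamma_l)(t\,\cdot)$ has $C^{\alpha-1}$ norm at most $B$ on $D/t$. It is then $t'$-smooth for all $t'\le t$. Its *contact functions* are

$$K(x)=\int_{\gamma_i(x)}^{\gamma_j(x)}\Big(\sum_{l\in S}g_l(x,y)\Big)^2dy,\qquad i\in S\subset\{1,\dots,m\},\quad j\notin S. \tag{2.3}$$

There are none when $m=1$. When $m=2$, they are, up to sign, the gap between the curves times the mean square of either jump.

Now let $d=2$. A *fan* is a triangle $\{0<x<x_0,\ |y-bx|<2\beta x\}$ with apex in $\Omega$, where $|b|\le1$, $1/B\le\beta\le1$ and $1/B\le x_0\le1/4$. On it, $f$ must equal a superposition with the following properties.

1. The curves satisfy $|\gamma_l(x)-bx|\le\beta x$, and the superposition is $t$-smooth on $[t,x_0]$ for every $0<t<x_0$.
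2. On $[x_0/2,x_0]$, any two curves are at least $1/B$ apart.
3. Every contact function is *nonoscillating*:

$$|K(x)|\le B\,|K(x')|\qquad\text{for }0<x<x'<x_0. \tag{2.4}$$

The class $\mathcal F(\alpha,s,B)$ consists of the functions with $|f|\le B$ for which there is a nonempty set $V\subset\Omega$ of at most $B$ points with the following property. For $u\in\Omega\setminus V$, put $t(u)=\operatorname{dist}(u,V)/B$. Then the disc of radius $t(u)$ about $u$ either lies in a fan, or is a disc on which $f$ equals a $t(u)$-smooth superposition with $m=1$.

Fans are needed only where several arcs leave a point in the same direction. Elsewhere the jumps may be small or vanish in any manner. Condition 1 admits fractional powers, such as the cusp $y=\pm x^{3/2}$ or a jump of size $x^{1/2}$. Condition 3 does not limit the order of contact. For instance, it holds for two arcs with any increasing gap, even $e^{-1/x}$, and jumps bounded away from zero.

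Call a planar surface *piecewise analytic* if $\Omega$ is a finite union of semianalytic subsets of $\mathbb R^2$, on each of which $f$ agrees with a function analytic near the closure of that set. A set is semianalytic if, near every point of the plane, it is described by finitely many analytic equations and inequalities.

**PROPOSITION 2.1.** *For every piecewise analytic planar surface $f$ and every $\alpha\ge2$, there are $s$ and $B$ with $f\in\mathcal F(\alpha,s,B)$.*

The proof is given in Appendix C.

## 3. Higher-order approximation to the JLCs

The procedure is the same in all dimensions. It uses $r$, $s$ and a large integer $M$. It does not use $\alpha$, the singular points or the fans. To handle the border, add $N$ artificial observations, uniform on $[-1,2]^d\setminus\Omega$, with response zero.

Carry out the following for each choice of the $y$-axis and each dyadic $h\in[N^{-1/d},1]$. A *window* is a box $W=I\times J\subset[-1,2]^d$. Here the *base* $I$ is a dyadic cube of side $h$, and $J$ is an interval with endpoints in $h\mathbb Z$ and length at most $Mh$. Use coordinates with unit $h$ and origin at the lowest corner of $W$. A *fit* on $W$ is

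$$F(x,y)=q_0(x,y)+\sum_{l=1}^s q_l(x,y)\,1\{y>c_l(x)\}, \tag{3.1}$$

where all $q_l$ and $c_l$ are polynomials of degree at most $r$ with coefficients in $[-M,M]$. The $c_l$ are its *cuts*. Each window stores one fit. Initially all its polynomials are zero.

*Updating a window.* The *seeds* of $W$ are the zero polynomial and the cuts stored in all windows within distance $Mh$ of $W$, written in the coordinates of $W$. The *candidates* are those polynomials

$$c+2^{-j}R,\qquad 0\le j\le\log_2N, \tag{3.2}$$

that have coefficients in $[-M,M]$. Here $c$ is a seed, $j$ is an integer, and $R$ has degree at most $r$ and coefficients in $M^{-1}\mathbb Z\cap[-M,M]$. For each $s$-tuple of candidates, find the $q_l$ by constrained least squares on $W$, and round their coefficients to multiples of $N^{-2}$. Among these fits and the old one, store one with the least residual sum of squares.

*Sweeping.* A *visit* to a base $I$ consists of $\lceil\log_2N\rceil$ rounds, each updating every window over $I$. A *sweep* visits all bases in lexicographic order, with each coordinate taken either increasing or decreasing. A *cycle* consists of all $2^{d-1}$ sweeps. We run $M$ cycles.

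To say where this succeeds, put $K(I)=\sup_I|K|$. A sequence of bases $I_0,\dots,I_n$ of side $h$, with consecutive ones touching, is an *access chain* for a superposition if:

(a) it splits into at most $B$ stretches, on each of which every coordinate of the centers is monotone;

(b) any two of the $\gamma_l$ are at least $1/B$ apart on $I_0$;

(c) $K(I_j)\le B\{K(I_i)+h^\alpha\}$ for all $i\le j$ and all contact functions $K$.

Let $H=s(Bd+6)$. Call a window *relevant* if it has height at most $Hh$ and meets one of the graphs.

**THEOREM 3.1.** *Assume (2.1) and $|f|\le(s+1)B$. There are $M_0$ and $c_0>0$, depending on $d,r,s,B$, such that for each $M\ge M_0$ there are a constant $C$ and an event of probability at least $1-C/N$ on which the following holds.*

*Let a superposition be $t$-smooth on $D$, where $t\le1$. Let $I_0,\dots,I_n\subset D$ be an access chain whose side satisfies*

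$$N^{-1/d}\le h\le c_0t,\qquad h^d(h/t)^{\alpha-1}\le\tau^2. \tag{3.3}$$

*Suppose that all points over the chain within vertical distance $2Hh$ of a graph lie in $[-1,2]^d$, and that $f$ equals the superposition there. Then the final fit $F$ on every relevant window $W$ over $I_n$ satisfies*

$$\|F-f\|_W^2\le C\tau^2 .$$

The proof is given in Appendix A. The bound is the one that exhaustive least squares over all cuts would give, although each update examines only $O(\log N)$ cuts. The constant does not depend on the length of the chain.

## 4. Fitting the surface

Every dyadic cube in $\Omega$ of side at least $N^{-1/d}$ is itself a window, so it stores $d$ fits, one for each axis. Consider all partitions of $\Omega$ into such cubes, with one stored fit chosen on each cube. Let $\hat f$ minimize

$$\text{residual sum of squares}+\kappa\,(\text{number of cubes})\log N, \tag{4.1}$$

where $\kappa$ is a large constant. The minimum is found from the bottom up, by comparing each cube with the best partitions of its children. This step chooses the window widths locally.

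We count arithmetic operations, comparisons, integer parts and random draws at unit cost. For each $h$ there are $O(N)$ windows, and each observation lies in $O(1)$ of them. A window is updated $O(\log N)$ times, and each update examines $O((\log N)^s)$ tuples. A tuple requires one pass through the data in the window and a quadratic program of fixed size, which can be solved by enumerating its active constraints. There are $O(\log N)$ values of $h$. Hence, for every data set, the number of operations is

$$O\big(N(\log N)^{s+2}\big). \tag{4.2}$$

## 5. Accuracy of the fitted surface

In the next two theorems, $M$ and then $\kappa$ are taken sufficiently large in terms of $d,r,s,B$. The constant $C$ depends only on these six quantities.

**THEOREM 5.1.** *Let $d=2$ in model (2.1). The estimator $\hat f$ is computed in time (4.2). For every $\alpha\in[2,r]$,*

$$\sup_{f\in\mathcal F(\alpha,s,B)}E\|\hat f-f\|^2\le C\Big(\frac{\log N}{N}\Big)^{\alpha/(\alpha+1)}.$$

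The loss covers the whole square, including the singular points and the border. For large $B$, the class contains a ball of $C^\alpha$ functions supported in $\Omega$. With Gaussian errors, no estimator can therefore improve the exponent [Stone (1982)].

For general $d$, let $\mathcal G_d(\alpha,s,B)$ consist of the functions that equal on $\Omega$ a $1$-smooth superposition over $[0,1]^{d-1}$ with two properties. First, $1/B\le\gamma_l\le1-1/B$. Second, every base in $[0,1]^{d-1}$ of side at most $1/B$ is the last member of an access chain in $[0,1]^{d-1}$.

**THEOREM 5.2.** *Let $d\ge2$ in model (2.1). The estimator $\hat f$ is computed in time (4.2). For every $\alpha\in[2,r]$,*

$$\sup_{f\in\mathcal G_d(\alpha,s,B)}E\|\hat f-f\|^2\le C\Big(\frac{\log N}{N}\Big)^{\alpha/(\alpha+d-1)}.$$

Both theorems are proved in Appendix B. The exponent in Theorem 5.2 is already optimal for a single graph [Korostelev and Tsybakov (1993)], and in that case a chain of one base suffices. With several graphs, one path must control all contact functions at once. For analytic data such a path always exists.

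**PROPOSITION 5.3.** *Let $f$ have the form (2.2) on $\Omega$. Suppose that the $g_l$ are analytic near $\Omega$, and that the $\gamma_l$ are analytic near $[0,1]^{d-1}$ with values in $(0,1)$. Then for every integer $\alpha\ge2$ there is a $B$ with $f\in\mathcal G_d(\alpha,s,B)$.*

The proof is given in Appendix C. Nothing is assumed about how the graphs cross or touch, or about the zeros of the jumps.

**COROLLARY 5.4.** *For each $d$ there is one estimator, requiring no knowledge of $r,s,B$, that runs in time $N^{1+o(1)}$ and has the following properties under (2.1). Its risk is $O(N^{-\alpha/(\alpha+d-1)}\log N)$ on each class in Theorems 5.1 and 5.2. Its risk is at most $N^{-1+o(1)}$ for each fixed surface in Proposition 2.1 or 5.3.*

To see this, tune the procedure for $r=s=B=k$, and let $C_k$ bound its constants for risk and time. Let $k=k(N)\to\infty$ so slowly that $k$ and $C_k$ are eventually at most $\log\log N$. The classes and the assumptions in (2.1) become less restrictive as $s$ and $B$ grow, so the theorems apply for all large $N$. The analytic surfaces belong to classes with arbitrarily large $\alpha$.

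## 6. An oscillating cusp

We now ask whether (2.4) reflects a real obstacle. Take the origin at the center of the square, and let

$$f(x,y)=1\{\gamma(x)<y<\gamma(x)+\omega(x)\}. \tag{6.1}$$

Here $\gamma$ and $\omega$ are infinitely differentiable, vanish for $x\le0$ and are less than $1/4$ in absolute value, and $\omega>0$ for $x>0$. The only interior singular point is a cusp at the origin, and its contact functions are $\pm\omega$. If $\omega(x)\le C\omega(x')$ for $x<x'$, Corollary 5.4 gives risk $N^{-1+o(1)}$ in time $N^{1+o(1)}$. With unlimited computation, that risk is attainable for any such $\omega$ [Imaizumi and Fukumizu (2022)].

Let the design be uniform and the errors standard normal. A *statistical query procedure* [Kearns (1998); Feldman, Grigorescu, Reyzin, Vempala and Xiao (2017)] chooses functions $\phi(X,Z)$ adaptively, possibly at random. They must be square integrable under $f\equiv0$ and $f\equiv1$. For each it receives a number, and it has no other access to the data. An answer is *admissible* if it lies within one standard error, $\{\operatorname{Var}_f(\phi)/N\}^{1/2}$, of $E_f\phi$.

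**THEOREM 6.1.** *Let $A\ge1$ and $0<\theta<1$. There is an $\eta>0$ with the following property. For every sequence of statistical query procedures making at most $N^A$ queries, there is one fixed surface (6.1) satisfying*

$$\omega(x)\le C\,\omega(x')^{\theta}\qquad\text{for }0<x<x',$$

*and there are admissible answers, such that the risk is at least $N^{-1+\eta/2}$ for infinitely many $N$.*

The proof is given in Appendix D. The theorem concerns this model of computation and is not a lower bound for all algorithms.

## 7. Concluding remarks

Junctions, corners, fading jumps and nonoscillating cusps change neither the exponent of the minimax risk nor that of the running time. The results have several limitations.

The bounds contain logarithms, and the constant in (4.2) grows rapidly with $r$ and $s$. We make no claim about practical speed. In dimensions above two we treat sums of jumps across graphs, and general semianalytic partitions remain open. Finally, the design is random. On the equally spaced design of Qiu (1998), a horizontal JLC can move between two rows unnoticed, so the integrated risk cannot be uniformly smaller than order $N^{-1/2}$.

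## APPENDIX

In Appendices A and B, positive constants $c$ and $C$ depend only on $d,r,s,B$. Constants $C'$ may also depend on $M$ and, when they concern $\hat f$, on $\kappa$. Since all fits are bounded by $C'$, we may assume that $N$ is large.

### A. Proof of Theorem 3.1

**LEMMA A.1.** *With probability at least $1-C'/N$, both of the following hold.*

(i) *Let $G$ be a fit on $W$ whose cuts are candidates at some update of $W$. Every fit $F$ stored at $W$ from that update on satisfies*

$$\|F-f\|_W^2\le C\|G-f\|_W^2+C'\tau^2 .$$

(ii) *If $\kappa$ is large enough and $G$ is a competitor in (4.1) with $k$ cubes, then*

$$\|\hat f-f\|^2\le C'(\|G-f\|^2+k\tau^2).$$

PROOF. Let $\mu$ be the sum of the distributions of a real and an artificial design point. Its density lies between $c$ and $C$ on $[-1,2]^d$. For a fixed set $W$ and a fixed function $|F|\le C'$, put

$$\Delta(F)=N^{-1}\sum_{X_i\in W}\{(Z_i-F(X_i))^2-(Z_i-f(X_i))^2\},\qquad e(F)=\int_W(F-f)^2d\mu .$$

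The summands equal $(F-f)^2-2\epsilon_i(F-f)$. For $p\ge2$, their $p$th absolute moments sum to at most $p!\,C'^pNe(F)$. By Bernstein's inequality,

$$|\Delta(F)-e(F)|\le e(F)/2+C'z/N \tag{A.1}$$

except with probability $2e^{-z}$.

All cuts that can be stored have coefficients in $(M2^{\lfloor\log_2N\rfloor})^{-1}\mathbb Z$, since (3.2) and integer translations preserve this set. There are thus at most $N^{C'}$ pairs of a window and a rounded fit, and at most $N^{C'k}$ functions assembled from $k$ of them. Apply (A.1) to all these, with $z$ a large multiple of $k\log N$. We may also assume $\sum|Z_i|\le N^2$, which fails with probability at most $C/N$. Rounding then changes $\Delta$ by at most $C'/N$.

In (i), let $\tilde G$ be the rounding of $G$. The stored residual sum never increases, so $\Delta(F)\le\Delta(\tilde G)+C'/N$. Now (A.1) gives $e(F)\le3e(\tilde G)+C'\tau^2$, and (i) follows.

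In (ii), if $\hat f$ has $\hat k$ cubes, then $\Delta(\hat f)+\kappa\hat k\tau^2\le\Delta(G)+\kappa k\tau^2$. Apply (A.1) to both sides and take $\kappa$ larger than the coefficient of $\hat k\tau^2$ that it produces. □

We work on this event from now on. The next lemma says that an accurate fit does one of two things with each true graph. It locates the graph, or the graph can be merged with another at small cost. Write $q_S=\sum_{l\in S}q_l$.

**LEMMA A.2.** *Let $I=[0,1]^{d-1}$, $I^*=[-1,2]^{d-1}$ and $W=I\times[0,L]$. Let*

$$f^*=q_0+\sum_{l=1}^m q_l\,1\{y>P_l(x)\},\qquad m\le s,$$

*where all polynomials have degree at most $r$ and $1\le P_l\le L-1$ on $I$. Let $F$ have the form (3.1), with arbitrary coefficients, and suppose $\|F-f^*\|_W^2\le\lambda$. Put*

$$a_i=\min\Big\{1,\ \min_l\sup_I|c_l-P_i|\Big\}.$$

*Then there is a map $\pi$ of $\{1,\dots,m\}$ into itself with two properties.*

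(i) *The function $\sum_lq_l\,(1\{y>P_l\}-1\{y>P_{\pi(l)}\})$ is a sum of at most $s$ terms $q_S\,(1\{y>P_i\}-1\{y>P_j\})$. Each has $i\in S$, $j\notin S$ and*

$$\sup_{x\in I^*}\Big|\int_{P_i(x)}^{P_j(x)}q_S^2\,dy\Big|\le C\lambda .$$

(ii) *If $S=\pi^{-1}(i)$, then $a_i\,q_S(x,P_i(x)+z)^2\le C\lambda$ for all $x\in I^*$ and $|z|\le a_i$.*

PROOF. We repeatedly use the equivalence of norms on polynomials of bounded degree.

Consider all nonzero differences among the $P_l$, the cuts, and the constants $0$ and $L$. Normalize each to have supremum norm one on $I$. By compactness, their product has supremum norm at least $c$. At a point where this is attained, each factor has absolute value at least $c$. Their gradients are bounded. Hence there is a cube $I'\subset I$ of side at least $c$ on which every difference has constant sign and is, in absolute value, at least $c$ times its supremum norm on $I$.

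Over $I'$, the distinct cuts divide $W$ into *cells*, on each of which $F$ is one polynomial. Every $P_l$ lies in one cell. If it coincides with a cut, assign it to the cell above.

Fix a cell containing at least one graph, and relabel its graphs so that $P_1\le\dots\le P_v$ on $I'$. They divide the cell into parts numbered $0,\dots,v$ from below. Let part $k$ be one whose thickness has the largest supremum on $I'$. By the choice of $I'$, it occupies at least a fraction $c$ of every vertical segment of the cell.

Let $p$ be the polynomial equal to $f^*$ on part $k$. On each vertical segment, the integral of $(F-p)^2$ over the cell is at most $C$ times its integral over part $k$. On that part it equals $(F-f^*)^2$. The triangle inequality gives

$$\int_{\rm cell}(f^*-p)^2\le C\lambda. \tag{A.2}$$

Set $\pi(l)=1$ for $l\le k$ and $\pi(l)=v$ for $l>k$. We treat the upper group $\{k+1,\dots,v\}$, when it is nonempty; the lower group is symmetric. Let $S_j=\{k+1,\dots,j\}$. Summation by parts gives the following identity on all of $\mathbb R^d$, whatever the order of the graphs outside $I'$:

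$$\sum_{l>k}q_l\,(1\{y>P_l\}-1\{y>P_v\})=\sum_{j=k+1}^{v-1}q_{S_j}\,(1\{y>P_j\}-1\{y>P_{j+1}\}).$$

On part $j>k$ we have $f^*-p=q_{S_j}$. For $j<v$, the function $x\mapsto\int_{P_j}^{P_{j+1}}q_{S_j}^2\,dy$ is a polynomial of bounded degree. It is nonnegative on $I'$, and its integral there is at most $C\lambda$ by (A.2). Its supremum norm on $I^*$ is therefore at most $C\lambda$. Doing this in every cell proves (i).

Let $c^+$ be the upper boundary of the cell and $a=\sup_I|c^+-P_v|$. Whether $c^+$ is a cut or the constant $L$, we have $a\ge a_v$. Part $v$ has thickness at least $ca$ on $I'$. Thus (A.2) gives

$$a\int_{I'}\int_0^{c}q_{S_v}(x,P_v(x)+a\zeta)^2\,d\zeta\,dx\le C\lambda .$$

The function being squared is a polynomial of bounded degree in $(x,\zeta)$. The same bound therefore holds with the integral replaced by the supremum over $I^*\times[-1,1]$. This proves (ii). □

Return to the setting of Theorem 3.1 and put $\delta=\tau^2/h^d$. Then $\delta\ge1/N$ and, by (3.3), $\delta\ge(h/t)^{\alpha-1}\ge h^{\alpha-1}$. Call a base *$\lambda$-good* at some moment if, from that moment on, the fit stored in every relevant window over it satisfies $\|F-f\|_W^2\le\lambda h^d$.

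**LEMMA A.3.** *For $M\ge M_0$ there is a constant $C_1\ge1$ with the following property. Let $I$ and $I^+$ be equal or touching bases of the chain. Suppose that $I$ is $\lambda$-good, with $\lambda\ge\delta$. After one round of updates over $I^+$, that base is $\lambda^+$-good, where*

$$\lambda^+=\frac\lambda4+C_1\delta+C_1\sum_{K:\ K(I^+)/h\,\le\,C_1\lambda}\frac{K(I^+)}h. \tag{A.3}$$

*If $I=I_0$, the sum may be omitted.*

PROOF. Measure lengths in units of $h$, which divides the contact functions by $h$. Over $I$, form the intervals

$$\big[\lfloor\min_I\gamma_l\rfloor-2,\ \lceil\max_I\gamma_l\rceil+2\big].$$

The components of their union have length at most $H$. They define relevant windows, which we call *old*. Each graph lies in exactly one old window, at distance at least 2 from its top and bottom, and misses the others.

Fix a relevant window $W^+$ over $I^+$. Retain an old window if one of its graphs meets $W^+$. Retained windows are within distance $C$ of $W^+$, so their cuts are seeds when $M$ is large. The graphs of the other old windows miss $W^+$, and their indicators are constant on it.

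Replace $\gamma_l$ and $g_l$ by Taylor polynomials $P_l$ and $q_l$ of degree less than $\alpha$. On $W^+$ and the retained windows, the uniform errors are at most $C(h/t)^{\alpha-1}$. This is at most $C\delta$, and it is less than 1 if $c_0$ is small. The coefficients of the $q_l$ and of the retained $P_l$ are at most $C$. The replacement changes $f$ by at most $C\delta$ in squared norm on these windows. On $I^+$, it changes by at most $C\delta$ each contact function formed from the graphs of one retained window.

Apply Lemma A.2, with $C\lambda$ in place of $\lambda$, to the current fit of each retained window. We construct a fit $G$ on $W^+$ in two steps.

First move each jump $q_l$ from $P_l$ to $P_{\pi(l)}$. By Lemma A.2(i), the squared norm of this change on $W^+$ is at most

$$C\delta+C\sum_{K:\ K(I^+)/h\le C\lambda}K(I^+)/h .$$

If $I=I_0$ and $c_0$ is small, each old window holds one graph, and nothing is moved.

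Next replace each $P_i$ in the range of $\pi$ by a candidate. Put $a_i'=\max(a_i,1/N)$. If $a_i<1$, some seed differs from $P_i$ by at most $Ca_i$ in each coefficient, in the coordinates of $W^+$. If $a_i=1$, the zero seed has this property. Take $j=\lfloor\log_2(1/a_i')\rfloor$ in (3.2). For large $M$, we obtain a candidate whose coefficients are within $2a_i'/M$ of those of $P_i$. It is within $Ca_i'/M\le a_i'$ of $P_i$ on $I^+$.

If $a_i\ge1/N$, Lemma A.2(ii) bounds the squared norm of this replacement by

$$(Ca_i/M)(C\lambda/a_i)=C\lambda/M .$$

Otherwise the squared norm is at most $C/N\le C\delta$.

The resulting $G$ has at most $s$ cuts, all of them candidates, and coefficients at most $C\le M$. Apply Lemma A.1(i). The coefficient of $\lambda$ in the resulting bound is $C/M$, where $C$ does not depend on $M$. Choosing $M_0\ge4C$ proves (A.3). □

We now prove Theorem 3.1. A stretch that is monotone in every coordinate is visited in its own order by one of the sweeps. By (a), if $M\ge B$, the algorithm therefore includes visits to $I_0,I_1,\dots,I_n$ in this order.

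At the start, $I_0$ is $(C'+\delta)$-good. During its visit, Lemma A.3 applies $\lceil\log_2N\rceil$ times with the sum omitted. After that visit, $I_0$ is $3C_1\delta$-good.

Let $T=s^22^s$, which bounds the number of contact functions. Choose

$$\Lambda>4C_1TB(C_1+1),\qquad \lambda_p=\Lambda^p\delta\quad(p\ge1).$$

Say that $K$ *blocks* level $p$ at step $i$ if

$$\frac{\lambda_p}{4C_1T}<\frac{K(I_i)}h\le C_1\lambda_p .$$

In that case, (c) gives for every $j\ge i$

$$\frac{K(I_j)}h\le B(C_1\lambda_p+\delta)<\frac{\lambda_{p+1}}{4C_1T}.$$

So $K$ blocks no higher level at step $i$ or later.

Put $p_0=1$, and let $p_i$ be the smallest level $p\ge p_{i-1}$ that is not blocked at step $i$. Each level that is passed over has a blocking function. By the preceding paragraph, these functions are distinct for distinct levels. Hence $p_n\le T+1$.

We claim that $I_i$ is $\lambda_{p_i}$-good after its visit. This holds for $i=0$. If it holds for $i-1$, then $I_{i-1}$ is also $\lambda$-good with $\lambda=\lambda_{p_i}$. As level $p_i$ is not blocked at step $i$, each term in the sum in (A.3) is at most $\lambda/(4C_1T)$. Therefore

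$$\lambda^+\le\lambda/4+C_1\delta+\lambda/4\le\lambda .$$

The claim follows. In particular, $I_n$ is $\Lambda^{T+1}\delta$-good, which is the assertion of the theorem. □

### B. Proofs of Theorems 5.1 and 5.2

By Lemma A.1(ii), it suffices to find a partition with few cubes, each storing a fit with squared error at most $C'\tau^2$. The exceptional event contributes at most $C'/N$ to the risk.

PROOF OF THEOREM 5.1. Let $C_2$ be a large constant. Starting from $\Omega$, split a dyadic square $Q$ as long as its side exceeds both $C_2\tau$ and $\operatorname{dist}(Q,V)/(4B)$. A resulting square of side $t$ lies within distance $Ct$ of $V$, so there are at most $C$ squares of each size. Those of side at most $C_2\tau$ all have the same size. On each of them, any fit has squared error at most $C'\tau^2$.

Let $Q$ be one of the others, with center $u$ and side $t>C_2\tau$. Then $t\le t(u)/4$. On the disc of radius $t(u)/2$ about $u$, which contains $Q$, $f$ is a $t$-smooth superposition. In the case of a fan, this holds because $x\ge t(u)/2$ on that disc. Let $h$ and $h'$ be the largest dyadic numbers with

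$$h^2(h/t)^{\alpha-1}\le\tau^2,\qquad h'^2(h'/t)^{2\alpha}\le\tau^2 .$$

Then $h'\ge h\ge\tau/2\ge N^{-1/2}$. Also $h/t\le C_2^{-2/(r+1)}$, which is as small as we wish.

Subdivide $Q$ until the squares meeting a graph have side $h$ and all others have side at most $h'$. The graphs have bounded slope, so they meet at most $Ct/v$ squares of any side $v$. The number of squares obtained is at most

$$C\{t/h+(t/h')^2\}\le C(t/\tau)^{2/(\alpha+1)}. \tag{B.1}$$

On a square that meets no graph, a Taylor polynomial has squared error at most $C\tau^2$. Lemma A.1(i) gives the required bound there.

A square that meets a graph is a relevant window, say with base $I$. If $m=1$, the single base $I$ is an access chain. In a fan, take the consecutive bases from the last one contained in $(0,x_0)$ down to $I$. They lie in $[t,x_0]$ and form one monotone stretch. Conditions 2 and 3 of a fan give (b) and (c).

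For small $h/t$, the points over these chains within $2Hh$ of a graph lie in the disc of radius $t(u)$ or in the fan, respectively. For the fan, this uses the margin $\beta x\ge t/B$. Theorem 3.1 now gives the required bound.

Summing (B.1) over dyadic $t\le1$ gives at most $C\tau^{-2/(\alpha+1)}$ squares in all. The risk is thus at most $C'\tau^{2\alpha/(\alpha+1)}$. □

PROOF OF THEOREM 5.2. Use the same subdivision with $Q=\Omega$ and $t=1$. Now $h$ and $h'$ are the largest dyadic numbers with $h^{\alpha+d-1}\le\tau^2$ and $h'^{\,2\alpha+d}\le\tau^2$. The access chains exist by assumption, and the graphs stay away from the top and bottom of $\Omega$. As before, every cube stores a fit with squared error at most $C'\tau^2$.

The number of cubes is at most $C(h^{1-d}+h'^{-d})$. Since $d/(2\alpha+d)\le(d-1)/(\alpha+d-1)$ for $d\ge2$, this is at most $Ch^{1-d}$. The risk is therefore at most $C'\tau^2h^{1-d}\le C'\tau^{2\alpha/(\alpha+d-1)}$. □

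### C. Proofs of Propositions 2.1 and 5.3

We use three classical facts of real analytic geometry; see Łojasiewicz (1965) and Bierstone and Milman (1988).

(F1) A compact semianalytic planar set of dimension one is an analytic curve away from finitely many points. Near each of these it consists of finitely many half-branches. After a symmetry of the axes, each half-branch is a graph $y=bx+\sum_{k>p}a_kx^{k/p}$, $x\ge0$, where $|b|\le1$, $p$ is a positive integer and the Puiseux series converges.

(F2) Let $\varphi$ be a nonzero analytic function on a connected open set $U\subset\mathbb R^k$. There is a proper surjective analytic map $\Psi$ from a $k$-dimensional analytic manifold onto $U$ such that $\varphi\circ\Psi$ is locally a monomial times a nonvanishing analytic function. This is a form of Hironaka's resolution theorem.

(F3) If $\varphi(z,v)$ is analytic near $[-1,1]^k\times[0,1]$, the number of connected components of $\{v\in[0,1]:\varphi(z,v)=0\}$ is bounded uniformly in $z\in[-1,1]^k$.

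PROOF OF PROPOSITION 2.1. Apply (F1) to the union of $\partial\Omega$ and the boundaries of the pieces, and let $V$ be the exceptional set. At a point of $V$, group the half-branches by their tangent half-line. For small $\beta$ and then small $x_0$, each group lies in the middle half of a triangle that meets no other branch.

In that triangle, let $g_0$ be the lowest piece of $f$, and let $g_l$ be the difference of the pieces above and below the $l$th branch. These functions are analytic at the apex. Extend them by a smooth cutoff. The Puiseux expansions give $\gamma_l^{(j)}(x)=O(x^{1-j})$ for all $j\ge1$, so condition 1 holds. Distinct branches are disjoint for small $x>0$, which gives condition 2.

Each contact function is a convergent Puiseux series that tends to zero at the apex. It is therefore identically zero, or comparable in absolute value to $x^a$ for some $a>0$. After decreasing $x_0$ and increasing $B$, condition 3 holds.

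For large $B$, the disc about a point near $V$ either lies in one of these triangles or meets no branch. Away from $V$, compactness shows that each small disc meets at most one arc, which is a graph of bounded slope over one of the axes. In both remaining cases $f$ has the required form with $m=1$, taking $g_1=0$ if there is no arc. □

PROOF OF PROPOSITION 5.3. Merge identical graphs and put $k=d-1$. The contact functions are analytic near $[0,1]^k$. Form the finite list of the following functions, omitting any that vanish identically:

- the differences $\gamma_i-\gamma_j$;
- the derivatives $\partial^\nu K$ with $|\nu|<\alpha$, for all contact functions $K$;
- the coordinates $x_j$ and the functions $1-x_j$.

Apply (F2) to their product. Each analytic factor of a monomial is locally a monomial times a nonvanishing function. The compact set $\Psi^{-1}([0,1]^k)$ is therefore covered by finitely many closed coordinate cubes $[-1,1]^k$, on each of which every listed function has this form after composition with $\Psi$.

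Given a base $I$, choose an interior point $x$ at which no listed function vanishes. Lift it to a point $z$ in one of the coordinate cubes. Let $\sigma$ be the vector of signs of $z$, taking the sign of zero to be one. Consider the path

$$x(v)=\Psi((1-v)\sigma+vz),\qquad0\le v\le1 .$$

Along the segment, every monomial starts with absolute value one, and its absolute value does not increase. So for each listed $\varphi$, with constants independent of $x$,

$$|\varphi(x(0))|\ge c,\qquad|\varphi(x(v'))|\le C|\varphi(x(v))|\quad(v\le v'). \tag{C.1}$$

In particular, no listed function vanishes on the path, and the path stays in $(0,1)^k$. Apply (F3) to the derivatives of its coordinates with respect to $v$. The path splits into boundedly many arcs that are monotone in every coordinate.

Take points along the path at mutual steps shorter than $h$, and let $I_0,\dots,I_n=I$ be the half-open bases containing them, deleting immediate repetitions. This gives (a). The first part of (C.1) gives (b) for small $h$.

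For a point $x'$ of a base $I'$, put $S(x')=\sum_{|\nu|<\alpha}h^{|\nu|}|\partial^\nu K(x')|$. Taylor's theorem and equivalence of norms give

$$K(I')\le C\{S(x')+h^\alpha\},\qquad S(x')\le C\{K(I')+h^\alpha\}.$$

By (C.1), $S(x(v'))\le CS(x(v))$ for $v\le v'$. These three inequalities give (c). Finally, a smooth cutoff extends the $g_l$ to all $y$. □

### D. Proof of Theorem 6.1

Fix an integer $k\ge2A+2$. Choose $\eta>0$ with $(k+1)\eta<1/2$ and $(1-\eta)/(1+\eta)\ge\theta$.

*The surface.* Take three smooth functions with values in $[0,1]$. The function $\zeta$ is supported in $(0,1)$ and equals one on $[1/4,3/4]$. The function $\zeta_0$ is nonzero and supported in $[1/4,3/4]$. The function $\chi$ is nondecreasing, zero on $(-\infty,1/2]$ and one on $[1,\infty)$.

Let $N_m=2^{4^m}$. Let the $p_m$ be independent polynomials, each uniformly distributed on the set $\mathcal P_m$ of polynomials of degree at most $k$ with coefficients in $N_m^{-1/2}\mathbb Z\cap[0,1]$. Summing over $m\ge m_0$, with $m_0$ large, define

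$$\gamma(x)=\sum_m2^{-m^2}(\zeta p_m)(4^mx-1),\qquad \omega_0(x)=\sum_mN_m^{-1-\eta}\chi(4^mx),$$

$$\omega(x)=\omega_0(x)+\sum_mN_m^{-1+\eta}\zeta_0(4^mx-1).$$

All the differentiated series converge uniformly, so this is a surface (6.1). On $[4^{-m},2\cdot4^{-m}]$ we have $N_m^{-1+\eta}\le\omega_0^\theta$. Since $\omega_0$ is nondecreasing, $\omega(x)\le C\omega_0(x)^\theta\le C\omega(x')^\theta$ for $x<x'$.

Fix a large $m$ and put $N=N_m$. Condition on the $p_j$ with $j<m$ and on the internal randomness of the procedure. Then $f_0=f\,1\{x>2\cdot4^{-m}\}$ is fixed. The difference $f-f_0$ is the indicator of the union of a set of area $O(N^{-1-\eta})$ and the lens

$$L_p=\{\gamma(x)<y<\gamma(x)+N^{-1+\eta}\zeta_0(4^mx-1)\},\qquad p=p_m .$$

All the possible lenses have the same area $v=N^{-1+\eta+o(1)}$.

By the Remez inequality, a polynomial of degree at most $k$ with a coefficient of absolute value at least $a$ is at most $w$ in absolute value on a subset of $[0,1]$ of measure at most $C(w/a)^{1/k}$. Hence, for distinct $p,p'\in\mathcal P_m$,

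$$|L_p\cap L_{p'}|\le CN^{-1+\eta}\big(2^{m^2}N^{-1/2+\eta}\big)^{1/k}=o(1/N). \tag{D.1}$$

*One query.* For a query $\phi$, put $\psi(u)=E\phi(u,1+\epsilon)-E\phi(u,\epsilon)$. Then $E_f\phi-E_{f_0}\phi=\int(f-f_0)\psi$. The chi-squared divergence between two unit normal laws with means one apart is $e-1$. By the Cauchy–Schwarz inequality,

$$\psi(u)^2\le(e-1)\operatorname{Var}\phi(u,b+\epsilon),\qquad b=0,1 .$$

It follows that $\operatorname{Var}_f\phi\ge\|\psi\|^2/(e-1)$. The part of $f-f_0$ outside the lens contributes $o(\|\psi\|/\sqrt N)$ to the difference of means. So the answer $E_{f_0}\phi$ is admissible unless

$$\int_{L_p}|\psi|>\frac{\|\psi\|}{2\sqrt N}.$$

We use the standard counting argument for nearly orthogonal alternatives. If this inequality holds for $n$ polynomials $p$, then summing over them and using (D.1) gives

$$\frac{n^2}{4N}\le\Big\|\sum_p1_{L_p}\Big\|^2\le nv+n^2\,o(1/N).$$

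Thus $n\le8Nv\le N$.

*All queries.* Answer $E_{f_0}\phi$ whenever this is admissible, and $E_f\phi$ otherwise. The queries produced by the answers $E_{f_0}\phi$ do not depend on $p$. Since $\#\mathcal P_m\ge N^{A+3/2}$, all these answers are admissible except for a fraction at most $N^{-1/2}$ of the polynomials $p$. For the rest, the procedure returns one and the same function $\bar f$.

If $\|\bar f-f\|^2\le v/16$, then $\|\bar f-f_0-1_{L_p}\|\le\sqrt v/3$. By (D.1), the indicators of distinct lenses are at distance at least $\sqrt v$, so this can hold for at most one $p$. The loss therefore exceeds $v/16$ with probability tending to one as $m\to\infty$.

Consequently, the conditional probability of this event given $f$ tends to one in probability, and almost surely along a subsequence. Fix an $f$ for which it does. Along that subsequence, its risk is eventually at least $v/32\ge N^{-1+\eta/2}$. □
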